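# Four squares, orthogonal bundles, and Hilbert's 17th problem for ternary forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert proved that a positive semidefinite ternary form of degree $2m$ is a sum of four squares of rational functions. His method, and its version in terms of linear matrix inequalities (LMIs) due to de Klerk and Pasechnik, produce denominators of degree of order $m^2$.

In this paper we show that four squares suffice with a common denominator of degree at most $\sqrt2\,m(\ln m+6/5)$. The number four is optimal, and the degree is optimal up to the logarithmic factor. If the form has rational coefficients, it is a sum of eight squares of rational functions over $\mathbb Q$, with a common denominator of degree at most $2\sqrt3\,m(\ln m+6/5)$. Both results follow from a degree bound for similitudes, over $k(x,y)$, of an anisotropic quadratic form defined over a field $k$ of characteristic zero. The proof uses orthogonal vector bundles on the projective plane.

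**Keywords.** Ternary forms; Hilbert's 17th problem; Sums of four squares; Orthogonal bundles; Linear matrix inequalities

## 1. INTRODUCTION

A real form $p$ is positive semidefinite (p.s.d.) if it takes no negative values. By Artin's solution [2] of Hilbert's 17th problem, such a form satisfies an identity
$$g^2p=q_1^2+\dots+q_N^2,\qquad g\neq0, \tag{1}$$
with forms $g,q_j$. These can be taken with rational coefficients if $p$ has rational coefficients. The size of the certificate (1) is measured by the number $N$ of squares and the degree of the denominator $g$.

For ternary forms, Hilbert [9] had already obtained (1) with $N=4$; see also [15]. For instance, the Motzkin form $M=z^6+x^4y^2+x^2y^4-3x^2y^2z^2$ satisfies
$$(x^2+y^2)^2M=x^2y^2(x^2+y^2+z^2)(x^2+y^2-2z^2)^2+(x^2-y^2)^2z^6,$$
and the right-hand side is a sum of four squares. Three squares of rational functions do not suffice for $M$ [6].

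Hilbert's proof lowers the degree of $p$ by four at a time. De Klerk and Pasechnik [8] restated each step as a system of LMIs. For $\deg p=2m$ they obtain (1) from a sequence of such systems, whose length is linear in $m$, with $\deg g$ about $m^2/2$. They lose the bound $N=4$, and they suggest that a quadratic degree bound is nearly best possible. Blekherman, Sinn, Smith and Velasco [3] improved Hilbert's degree bound for sum-of-squares multipliers. Their bound is still quadratic, and it does not give $N=4$.

We prove that the optimal number of squares is compatible with an almost linear degree, and that the same order of degree can be reached over $\mathbb Q$.

**Theorem 1.** *Let $p$ be a p.s.d. ternary form of degree $2m\ge2$.*

*(a) There is an identity (1) with real forms, $N=4$ and*
$$\deg g\le\sqrt2\,m\left(\ln m+\tfrac65\right).$$

*(b) If $p$ has rational coefficients, there is an identity (1) with forms over $\mathbb Q$, $N=8$ and*
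$$\deg g\le2\sqrt3\,m\left(\ln m+\tfrac65\right).$$

In particular, the sequence of systems in [8] can be replaced by one small system.

**Corollary 1.** *A ternary form $p$ of degree $2m$ is p.s.d. if and only if a single explicit LMI of dimensions $O(m^2\log^2m)$ is feasible. Every solution of this LMI yields (1), for some $N$, with $\deg g=O(m\log m)$. If $p$ is p.s.d. and has rational coefficients, the LMI has a rational solution.*

**Remark 1.** Blekherman, Smith and Velasco [4, Theorem 1.2 and Example 5.17] constructed p.s.d. ternary forms of arbitrarily large degree $2m$ for which every sum-of-squares multiplier has degree at least linear in $m$. This applies to $g^2$, whatever $N$ is. So Theorem 1 is sharp up to a factor $O(\log m)$. We do not know whether this factor can be removed from Theorem 1.

Part (b) is not a formal consequence of a degree bound over $\mathbb R$. Indeed, a rational form can be a sum of squares of real forms without being a sum of squares of rational forms [17].

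Both parts of Theorem 1 come from the following statement, which involves no positivity.

**Theorem 2.** *Let $k$ be a field of characteristic zero and $\varphi$ an anisotropic quadratic form on $k^r$, with $r\ge4$. Let $p\in k[x,y,z]$ be a nonzero form of degree $2m\geq 2$ such that $p(x,y,1)\varphi$ is isometric to $\varphi$ over $k(x,y)$. Then there are a nonzero form $g$ and an $r\times r$ matrix $T$ of forms of degree $m+\deg g$, all over $k$, such that*
$$\varphi(T\xi)=g^2p\,\varphi(\xi)\quad(\xi\in k^r),\qquad \deg g\le\tfrac12\sqrt{r(r-2)}\;m\left(\ln m+\tfrac65\right). \tag{2}$$

We first derive Theorem 1. We may assume $p\neq 0$. Let $\varphi=\xi_1^2+\dots+\xi_r^2$ with $r$ a power of two. Over any field of characteristic zero, each nonzero value $a$ of $\varphi$ satisfies $a\varphi\cong\varphi$ (Pfister; see [13, Chapter X]).

For (a), take $k=\mathbb R$ and $r=4$. By Hilbert's theorem, $p(x,y,1)$ is a sum of four squares in $\mathbb R(x,y)$, so Theorem 2 applies.

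For (b), take $k=\mathbb Q$ and $r=8$. By Artin's theorem, $p(x,y,1)$ is a sum of squares in $\mathbb Q(x,y)$. Colliot-Thélène and Jannsen [7] (see also [11]) proved that every sum of squares in a function field of two variables over a number field is a sum of eight squares. So Theorem 2 applies again.

In both cases, putting $\xi=(1,0,\dots,0)$ in (2) gives (1) with the stated bound. This proves Theorem 1.

The proof of Theorem 2 occupies the next two sections. Like Hilbert's proof, it starts on the curve $p=0$. We use the residue maps of quadratic form theory [14] to attach an orthogonal vector bundle on $\mathbb P^2$ to $p$. For $k=\mathbb R$ and $r=4$, bundles of this kind are related to those studied by Knus, Parimala and Sridharan [12]. We then simplify the bundle by killing classes in its first cohomology. That device is taken from Arason's computation of the Witt ring of projective space [1].

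What is added here is the quantitative part. We measure the cost of each step, keep the bundles semistable, and choose the steps so that the costs add up to $O(m\log m)$.

## 2. PRELIMINARIES

### 2.1. Linear matrix inequalities

Let $v_j$ be the vector of monomials of degree $j$ in $x,y,z$, and let $D=\lfloor2\sqrt3\,m(\ln m+6/5)\rfloor$. The LMI of Corollary 1 is the following instance of the Gram matrix method, in symmetric matrices $G$ and $G'$:
$$p\cdot v_D^TGv_D=v_{D+m}^TG'v_{D+m},\qquad \operatorname{Tr}G=1,\qquad G\succeq0,\quad G'\succeq0. \tag{3}$$
The orders of the matrices and the number of equations are $O(m^2\log^2m)$.

A solution of (3) gives $p\sigma=\sigma'$, where $\sigma\ne0$ and $\sigma'$ are sums of squares. Hence $p$ is p.s.d., and $\sigma^2p=\sigma\sigma'$ is an identity (1) with denominator of degree $2D$.

Conversely, let $p$ be p.s.d. and take (1) from Theorem 1. Multiply $g$ and the $q_j$ by a power of $z$ so that $\deg g=D$. Identifying forms with their coefficient vectors, put
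$$G=gg^T/\|g\|^2,\qquad G'=\sum_j q_jq_j^T/\|g\|^2.$$
This solves (3), and the solution is rational in case (b). Corollary 1 follows.

### 2.2. Orthogonal bundles

From now on $k$ has characteristic zero, sheaves are coherent sheaves on $\mathbb P^2=\mathbb P^2_k$, and $K=k(x/z,y/z)$. We regard $\deg F=c_1(F)$ and $\operatorname{ch}_2(F)$ as numbers. Both are additive in exact sequences. We use the following standard facts; see [10, Chapters 1 and 3].

- A reflexive sheaf is locally free. A saturated subsheaf of a vector bundle is therefore locally free, and it is a subbundle outside a finite set.
- If $F\subset F'$ and the quotient has finite length, then $\deg F=\deg F'$ and $\operatorname{ch}_2(F)\le\operatorname{ch}_2(F')$.
- A torsion-free sheaf has a Harder–Narasimhan filtration for slope semistability. Each semistable factor $F$ satisfies Bogomolov's inequality $2\operatorname{ch}_2(F)\le(\deg F)^2/\operatorname{rk}F$.

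An *orthogonal bundle* is a vector bundle $E$ with an everywhere nondegenerate symmetric pairing $\langle\,,\rangle:E\otimes E\to\mathcal O$. Its generic fibre $E_K$ is a quadratic space over $K$. Since $\deg E=0$, the bundle is semistable exactly when it has no subsheaf of positive degree. Put
$$\rho(E)=\operatorname{rk}E,\qquad c(E)=c_2(E)=-\operatorname{ch}_2(E).$$
The Riemann–Roch formula reads
$$\chi(E(t))=\rho(E)\,\frac{(t+1)(t+2)}2-c(E). \tag{4}$$
If $J\subset E$ is saturated, the map $E\to J^\vee$ has kernel $J^\perp$ and is surjective outside a finite set. Hence
$$\deg J^\perp=\deg J. \tag{5}$$

**Lemma 1.** *If $E$ is a semistable orthogonal bundle, then $c(E)\ge0$. If $c(E)=0$, then $E$ is a trivial bundle with a constant quadratic form.*

*Proof.* Semistability gives $H^0(E(t))=0$ for $t<0$. By Serre duality, $H^2(E(-1))=H^2(E(-2))=0$. So (4) gives $c(E)=h^1(E(-1))\geq 0$.

If $c(E)=0$, then $E$ is $0$-regular, and therefore globally generated. Choose $\rho(E)$ sections that form a basis of $E_K$. Their determinant is a nonzero section of $\det E\cong\mathcal O$, so they trivialize $E$. Their pairings are global regular functions, hence constants. □

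**Lemma 2.** *Let $E$ be an orthogonal bundle, and let $J$ be the largest term of its Harder–Narasimhan filtration whose factors all have positive slope. Then $J$ is totally isotropic, and $\bar E=(J^\perp/J)^{\vee\vee}$ is a semistable orthogonal bundle with*
$$c(\bar E)\le c(E)+(\deg J)^2.$$
*In particular, $E$ is semistable if $E_K$ is anisotropic.*

*Proof.* All slopes of $J$ are positive and all slopes of $J^\vee$ are negative. So $\operatorname{Hom}(J,J^\vee)=0$, and $J\subset J^\perp$.

The sheaf $J^\perp/J\subset E/J$ is torsion-free and has no subsheaf of positive degree. Its degree is zero by (5). The induced pairing extends to $\bar E$ and is nondegenerate outside a finite set. It is then nondegenerate everywhere, because its determinant cannot vanish in codimension two only.

Finally, $E/J^\perp$ has finite colength in $J^\vee$, and $\operatorname{ch}_2(J^\vee)=\operatorname{ch}_2(J)$. Thus
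$$\operatorname{ch}_2(E)\le2\operatorname{ch}_2(J)+\operatorname{ch}_2(\bar E).$$
The Harder–Narasimhan factors of $J$ have positive degrees. Applying Bogomolov's inequality to each of them gives $2\operatorname{ch}_2(J)\le(\deg J)^2$. □

### 2.3. Links

A *link* from an orthogonal bundle $E$ to an orthogonal bundle $E'$ is a saturated subsheaf $\Gamma\subset E\oplus E'$ of rank $(\rho(E)+\rho(E'))/2$ such that
$$\langle a,a\rangle=\langle a',a'\rangle\quad\text{for all }(a,a')\in\Gamma.$$
Its *cost* is $-\deg\Gamma$. Thus $\Gamma_K$ is a Lagrangian subspace for the difference of the two forms. In particular, linked bundles have Witt equivalent generic fibres. The cost of a suitable link will be the degree of our denominator.

**Lemma 3.** *Let $\Gamma$ be a link from $E$ to $E'$, and $\Gamma'$ a link from $E'$ to $E''$. Put*
$$Z=\{b\in E':(0,b)\in\Gamma,\ (b,0)\in\Gamma'\}.$$
*If $Z=0$, or if $E'$ is semistable, there is a link from $E$ to $E''$ whose cost is at most the sum of the two costs.*

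*Proof.* The subsheaf $Z\subset E'$ is saturated, and $\deg Z\le0$ in both cases. Consider
$$\pi:\Gamma\oplus\Gamma'\to E',\qquad \big((a,b),(b',a'')\big)\mapsto b-b'.$$
Since $\Gamma_K$ and $\Gamma'_K$ are Lagrangian, the orthogonal complement of $(\operatorname{im}\pi)_K$ is $Z_K$. So $\operatorname{im}\pi$ is a subsheaf of full rank in $Z^\perp$. By (5), $\deg\operatorname{im}\pi\le\deg Z$.

The projection $\ker\pi\to E\oplus E''$ has kernel isomorphic to $Z$. Its image therefore has rank
$$\operatorname{rk}\Gamma+\operatorname{rk}\Gamma'-\rho(E')=\frac{\rho(E)+\rho(E'')}2$$
and degree at least $\deg\Gamma+\deg\Gamma'-2\deg Z$. On this image, $\langle a,a\rangle=\langle b,b\rangle=\langle a'',a''\rangle$. Saturating does not lower the degree, and gives the required link. □

## 3. FORMS AND CHAINS OF BUNDLES

Let $k,\varphi,r,p$ be as in Theorem 2. We recall that anisotropic forms over $k$ stay anisotropic over $K$. Consequently, forms over $k$ that become Witt equivalent over $K$ are Witt equivalent over $k$ [13, Chapter IX].

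Write $p=w^2f$ with $f$ squarefree. Then $f$ also satisfies the isometry hypothesis, and a matrix $T$ for $f$ gives the matrix $wT$ for $p$. If $f$ is constant, then $f\varphi\cong\varphi$ over $k$, and we can take $g=1$. The bound in (2) increases with $m$. So we may assume that $p$ is squarefree.

Let $Y$ be the normalization of an irreducible component of the curve $p=0$. The function $p/z^{2m}$ has odd order along this component. The second residue homomorphism from the Witt group of $K$ to that of $k(Y)$ sends $\varphi$ to zero, and sends $(p/z^{2m})\varphi$ to a nonzero scalar multiple of $\varphi$. The two forms are isometric over $K$, so $\varphi$ is hyperbolic over $k(Y)$. In particular, $r$ is even.

**Lemma 4.** *The bundle $\mathcal O_Y^r$, with the form $\varphi$, has a totally isotropic subbundle $\Lambda$ of rank $r/2$ such that $H^0(Y,\Lambda^\vee(-1))=0$.*

*Proof.* Totally isotropic subbundles of rank $r/2$ exist, because $\varphi$ is hyperbolic over $k(Y)$. Their degrees are at most zero. Choose one, $\Lambda$, of maximal degree.

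Suppose that there is a nonzero map $\Lambda\to\mathcal O_Y(-1)$, with kernel $\Lambda_0$. Then $L=\Lambda/\Lambda_0$ is a line bundle of negative degree. It is an isotropic subbundle of the nondegenerate plane bundle $\Lambda_0^\perp/\Lambda_0$. A hyperbolic plane has exactly two isotropic lines, so
$$\Lambda_0^\perp/\Lambda_0=L\oplus L',$$
with $L'\cong L^{-1}$ isotropic. The preimage of $L'$ in $\Lambda_0^\perp$ is totally isotropic of rank $r/2$. Its degree is $\deg\Lambda-2\deg L>\deg\Lambda$, a contradiction. □

These subbundles produce the first bundle of our chain.

**Lemma 5.** *There is a semistable orthogonal bundle $E_0$ of rank $r$ such that*
$$(E_0)_K\cong\varphi,\qquad c(E_0)\le rm(m-1)/2.$$
*Moreover, there is a map $\iota:\mathcal O(-m)^r\to E_0$ with $\langle\iota\xi,\iota\xi\rangle=p\,\varphi(\xi)$.*

*Proof.* Let $\nu:\tilde C\to\mathbb P^2$ be the normalization of the whole curve $p=0$. On each component choose $\Lambda$ as in Lemma 4, so that $\mathcal O_{\tilde C}^r/\Lambda\cong\Lambda^\vee$. Define $E_0$ and $F$ as the kernel and the image of the restriction map $\mathcal O(m)^r\to\nu_*\Lambda^\vee(m)$. Thus
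$$0\to E_0\to\mathcal O(m)^r\to F\to0. \tag{6}$$
The sheaf $F$ has no nonzero subsheaf of finite length, so $E_0$ is locally free. Also, $F$ has generic rank $r/2$ on every component of a curve of degree $2m$. Hence $\deg E_0=rm-(r/2)\cdot 2m=0$.

Write $\varphi(\,,)$ for the bilinear form of $\varphi$. For local sections $b,b'$ of $E_0$, the section $\varphi(b,b')$ of $\mathcal O(2m)$ vanishes on the reduced curve $p=0$. So
$$\langle b,b'\rangle=\varphi(b,b')/p$$
is regular. The determinant of this pairing is a nonzero section of a line bundle of degree zero. Therefore the pairing is nondegenerate everywhere.

The generic fibre is isometric to $(p/z^{2m})\varphi\cong\varphi$, which is anisotropic. So $E_0$ is semistable by Lemma 2. The map $\iota\xi=p\xi$ has the stated property.

Finally, $H^0(F(-m-1))\subset H^0(\tilde C,\Lambda^\vee(-1))=0$, and $H^1(\mathcal O(-1))=0$. By (6), $H^1(E_0(-m-1))=0$. Thus $\chi(E_0(-m-1))\ge0$, and (4) gives the bound on $c(E_0)$. □

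The next lemma is the basic step. It lowers $c$, at a cost inversely proportional to the twist in which a cohomology class is available.

**Lemma 6.** *Let $E$ be a semistable orthogonal bundle, with $\rho=\rho(E)$ and $c=c(E)$. Suppose that $H^1(E(-j))\ne0$ for some $j\ge1$. Then there is a semistable orthogonal bundle $E^+$, with invariants $\rho^+$ and $c^+$, and a link from $E$ to $E^+$ of cost at most $(c-c^+)/j$. Moreover, one of the following holds:*

*(i) $\rho^+=\rho+2$ and $c^+=c-j^2$;*

*(ii) $\rho^+\le\rho$ and $c^+\le c$, and at least one of these inequalities is strict.*

*Proof.* Give $\mathcal O(-j)\oplus E\oplus\mathcal O(j)$ the quadratic form $(a,u,b)\mapsto\langle u,u\rangle+2ab$. For a local section $v$ of $E(-j)$, consider the Eichler transformation
$$\tau_v(a,u,b)=\big(a-\langle v,u\rangle-\tfrac12\langle v,v\rangle b,\ u+bv,\ b\big).$$
Direct substitution shows that $\tau_v$ is an isometry and that $\tau_v\tau_{v'}=\tau_{v+v'}$.

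Let $(v_{\alpha\beta})$ be a Čech cocycle representing a nonzero class in $H^1(E(-j))$. Gluing by the maps $\tau_{v_{\alpha\beta}}$ gives an orthogonal bundle $E'$. It has an isotropic subbundle $I\cong\mathcal O(-j)$ with
$$I^\perp/I\cong E,\qquad E'/I^\perp\cong\mathcal O(j).$$
The extension
$$0\to E\to E'/I\to\mathcal O(j)\to0 \tag{7}$$
is given by the chosen class, so it does not split. We have $\rho(E')=\rho+2$ and $c(E')=c-j^2$. The graph of $I^\perp\to E$ is a link from $E$ to $E'$ of cost $j$. If $E'$ is semistable, take $E^+=E'$. This is case (i).

Otherwise, apply Lemma 2 to $E'$. It gives a nonzero totally isotropic subsheaf $J$, of degree $i\ge1$, and a semistable orthogonal bundle $E^+=(J^\perp/J)^{\vee\vee}$. Its invariants satisfy
$$\rho^+=\rho+2-2\operatorname{rk}J\le\rho,\qquad c^+\le c-j^2+i^2. \tag{8}$$

Since $E$ is semistable, $I^\perp$ has no subsheaf of positive degree. Hence $J\not\subset I^\perp$ and $\deg(J\cap I^\perp)\le0$. The quotient $J/(J\cap I^\perp)$ embeds in $\mathcal O(j)$, so $i\le j$. We also have $I\cap J=0$. Otherwise $I\subset J$, because $J$ is saturated, and then $J\subset J^\perp\subset I^\perp$.

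By (5), the graph of $J^\perp\to E^+$ is a link from $E'$ to $E^+$ of cost $-i$. For our two links, the sheaf $Z$ of Lemma 3 is $I\cap J=0$. So there is a link from $E$ to $E^+$ of cost at most $j-i$. By (8),
$$c-c^+\ge(j-i)(j+i)\ge j(j-i)\geq 0,$$
which gives the bound on the cost.

It remains to check strictness in (ii). If $i<j$, then $c^+<c$. If $\operatorname{rk}J\ge2$, then $\rho^+<\rho$. In the remaining case $J$ is a line bundle of degree $j$. The nonzero map $J\to E'/I^\perp\cong\mathcal O(j)$ is then an isomorphism, and it splits (7). This is impossible. □

We now iterate Lemma 6, always with the largest twist that (4) guarantees. Put
$$\gamma=\tfrac12\sqrt{r(r-2)}\;m.$$

**Lemma 7.** *There is a link from $E_0$ to the trivial bundle $\mathcal O^r$, with the constant form $\varphi$, of cost at most $\gamma(\ln m+6/5)$.*

*Proof.* We construct semistable orthogonal bundles $E_0,E_1,\dots$, each linked to the next, with invariants $\rho_t$ and $c_t$. Every generic fibre is Witt equivalent to the anisotropic form $\varphi$, so $\rho_t\ge r\ge4$. By Lemma 1, $c_t\ge0$.

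If $c_t>0$, let $j_t$ be the largest integer such that
$$\rho_t(j_t-1)(j_t-2)/2<c_t. \tag{9}$$
Then $j_t\ge2$. By maximality, $\rho_tj_t(j_t-1)/2\ge c_t$, and so
$$\rho_tj_t^2\ge2c_t. \tag{10}$$
By (4) and (9), $\chi(E_t(-j_t))<0$, whence $H^1(E_t(-j_t))\ne0$. Let $E_{t+1}$ be the bundle supplied by Lemma 6. The pair $(c_t,\rho_t)$ decreases strictly in lexicographic order. So the process stops at some $E_s$ with $c_s=0$.

The key point is that $(\rho_t-2)c_t$ never increases. In case (ii) of Lemma 6 this is clear. In case (i), (10) gives
$$(\rho_{t+1}-2)c_{t+1}=\rho_t(c_t-j_t^2)\le(\rho_t-2)c_t.$$
By Lemma 5 it follows that
$$(\rho_t-2)c_t\le(r-2)rm^2/2=2\gamma^2.$$
Combining this with (10), we obtain, for $t<s$,
$$j_t^2\ge\frac{2c_t^2}{\rho_tc_t}\ge\frac{c_t^2}{\gamma^2+c_t}.$$
Since $\sqrt{\gamma^2+c_t}\le\gamma+c_t/(2\gamma)$ and $j_t\ge2$, we have $1/j_t\le\psi(c_t)$, where
$$\psi(u)=\min\Big\{\frac12,\ \frac\gamma u+\frac1{2\gamma}\Big\}.$$

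All the $E_t$ are semistable, so Lemma 3 composes the links. As $\psi$ is nonincreasing, the resulting link from $E_0$ to $E_s$ has cost at most
$$\sum_{t<s}(c_t-c_{t+1})\,\psi(c_t)\le\int_0^{c_0}\psi(u)\,du.$$
If $m=1$, then $c_0=0$ and the integral vanishes. Let $m\ge2$. Since $r\ge4$, we have $c_0\le rm^2/2\le\sqrt2\,\gamma m$ and $m/\sqrt2\le\gamma/2$. Extend the integral up to $\sqrt2\,\gamma m$ and split it at $2\gamma$. This bounds it by
$$\gamma+\gamma\ln\frac m{\sqrt2}+\frac m{\sqrt2}\ \le\ \gamma\Big(\ln m+\frac32-\frac{\ln2}2\Big)\ <\ \gamma\Big(\ln m+\frac65\Big).$$

By Lemma 1, $E_s$ is a trivial bundle with a constant form. This form is Witt equivalent to $\varphi$ over $K$, and hence over $k$. A constant Lagrangian subspace therefore gives a link of cost zero from $E_s$ to $(\mathcal O^r,\varphi)$. A last application of Lemma 3 finishes the proof. □

We can now complete the proof of Theorem 2. Let $\Gamma\subset E_0\oplus\mathcal O^r$ be the link of Lemma 7. It is locally free of rank $r$. The projection $\alpha:\Gamma\to E_0$ is injective, since $(0,\xi)\in\Gamma$ implies $\varphi(\xi)=0$, and $\varphi$ is anisotropic over $K$. So $g=\det\alpha$ is a nonzero form over $k$, of degree
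$$e=\deg E_0-\deg\Gamma=-\deg\Gamma\le\gamma(\ln m+6/5).$$
The adjugate of $\alpha$ is a map $\beta:E_0\to\Gamma(e)$ with $\alpha\beta=g$. Following $\beta$ by the second projection gives a map $\theta:E_0\to\mathcal O(e)^r$. By the definition of a link,
$$\varphi(\theta b)=\langle gb,gb\rangle=g^2\langle b,b\rangle$$
for every local section $b$ of $E_0$.

The map $T=\theta\iota:\mathcal O(-m)^r\to\mathcal O(e)^r$ is a matrix of forms of degree $m+e$. By Lemma 5, it satisfies $\varphi(T\xi)=g^2p\,\varphi(\xi)$. Theorem 2 is proved. □

The construction is summarized below.

**Algorithm 1.** Construction of the identity (2) for squarefree $p$

```
INPUT: p and φ as in Theorem 2, and subbundles Λ as in Lemma 4
E := the bundle E_0 of (6);  Γ := the diagonal link from E_0 to E
while c(E) > 0 do
    j := the largest integer with ρ(E)(j-1)(j-2)/2 < c(E)
    extend E by a nonzero class in H^1(E(-j))      (Lemma 6)
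    if the result is not semistable, reduce it     (Lemma 2)
    call the new bundle E, and update Γ            (Lemma 3)
end while
compose Γ with a constant link from E to (O^r, φ)
OUTPUT: g := det(Γ → E_0) and T := θι
```

## 4. DISCUSSION

Two points raised in the discussion of [8] are the size of the denominators and the loss of Hilbert's bound $N=4$. Theorem 1 shows that the quadratic degree bound is far from optimal, and that an almost optimal degree does not require more than four squares.

The same derivation works over other fields. Over any real closed field, Theorem 1(a) holds unchanged, by Pfister's theorem [15]. Theorem 1(b) holds over a number field with at least one real embedding, for forms that are p.s.d. under every real embedding. More generally, let $k$ be formally real and $s\geq 2$. If a ternary form of degree $2m$ becomes a sum of $2^s$ squares in $k(x,y)$ after setting $z=1$, then it satisfies (1) over $k$ with $N=2^s$ and $\deg g\le2^{s-1}m(\ln m+6/5)$.

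This last statement can be viewed as a two-variable counterpart of the theorem of Cassels [5], by which no denominator is needed in one variable. Some structure, such as the similitude hypothesis of Theorem 2, is needed for a result of this type. Prestel [16] showed that the degree of a smallest zero of an arbitrary isotropic quadratic form over $\mathbb R(x,y)$ cannot be bounded in terms of its dimension and the degrees of its coefficients.

The logarithm has a simple origin. When all steps are of type (i) and $(\rho-2)c$ stays close to $2\gamma^2$, the step at rank $\rho$ costs about $2\gamma/\rho$. The total cost is then a harmonic sum. Removing the logarithm by this method would require cohomology classes in more negative twists than (4) provides.

Our results concern degrees and numbers of squares. We do not bound the bit size of the rational certificates, and we make no claim about the running time of Algorithm 1. The LMI (3) has a solution with $\operatorname{rk}G=1$ and $\operatorname{rk}G'\le4$, but a solver need not return a solution of such low rank. Finding the four squares efficiently is a separate problem.
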